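# Reading Safe Policies off the Training Path in Concave CMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual policy gradient method (PDPG) of Ying et al. solves concave constrained Markov decision processes on average over time. We ask whether its training path ever passes through a single policy that is feasible and nearly optimal. With one constraint it does, at the rate $\mathcal O(T^{-1/3})$, and this rate is tight both along the path and on average. With two constraints, the whole path can keep a constant error. We then turn the one-constraint phenomenon into a reduction. Any unconstrained optimizer that converges by small, nearly improving steps can be steered, in $\mathcal O(\epsilon^{-1/2})$ warm-started runs, through a feasible $\epsilon$-optimal policy for *every* constraint threshold. Under hidden concavity, the entire trade-off curve therefore costs $\mathcal O(\epsilon^{-3/2})$ exact gradients or $\widetilde{\mathcal O}(\epsilon^{-5/2})$ samples. A lower bound for all algorithms shows that the exponent $5/2$ is optimal.

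## 1 Introduction

Many tasks in reinforcement learning, such as exploration and imitation under a safety requirement, maximize one concave function of the occupancy measure while keeping another above a threshold. Ying et al. [1] call these problems concave constrained Markov decision processes (concave CMDPs). For PDPG, they bound the time-averaged optimality gap and constraint violation by $\mathcal O(T^{-1/3})$. Their variance-reduced version needs $\widetilde{\mathcal O}(\epsilon^{-4})$ samples.

A time average lets unsafe iterates cancel overly cautious ones. Later work has stressed that such a guarantee provides no policy to deploy, and has moved to penalty and bundle methods [2, 3]. Knowing the optimal multiplier does not remove the difficulty, since a maximizer of the Lagrangian may be far from feasible [4].

However, the analysis of [1] contains more than an average bound. It keeps the Lagrangian nearly optimal at every late iteration, and a path from unsafe policies to cautious ones must cross the constraint boundary. This raises our question:

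> *Does training on the plain Lagrangian pass through good policies, and how many constrained problems can one training path solve?*

Table 1 summarizes the answer.

| Setting | Method | Task | Guarantee for single policies | Lower bound |
|---|---|---|---|---|
| Exact | PDPG | one constraint | error $\mathcal O(T^{-1/3})$ | $\Omega(T^{-1/3})$ |
| Exact | PDPG | two constraints | none | $\Omega(1)$ |
| Exact | Multiplier Sweep | all thresholds | $\mathcal O(\epsilon^{-3/2})$ gradients | open |
| Sample-based | Multiplier Sweep | all thresholds | $\widetilde{\mathcal O}(\epsilon^{-5/2})$ samples | $\Omega(\epsilon^{-5/2})$ |

*Table 1. The first two lower bounds concern PDPG with constant step-sizes. The last holds for every algorithm.*

Our contributions are as follows.

- We reduce a problem with one constraint to unconstrained optimization, with no regularizer, penalty or policy mixture. For $k$ thresholds, the reduction uses $\mathcal O(\min\{k\log(1/\epsilon),\epsilon^{-1/2}\})$ runs. Covering all thresholds generally takes $\Omega(1/\epsilon)$ different policies, so most of them come from the interior of a run.
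- We show that the sample complexity of $k$ thresholds is $\min\{k,\epsilon^{-1/2}\}\,\epsilon^{-2}$ up to logarithms. The whole curve thus costs less than the bounds of [1, 3] for one threshold.
- We determine the rate of PDPG with constant step-sizes. For this algorithm, that answers the optimality question in the conclusion of [1]. We also show that the guarantee along the path, unlike the average guarantee, fails for two constraints.

### 1.1 Related work

**RL with general utilities.** Our one-step estimates use the hidden-concavity argument of [5], as in [1]. Normalized variance-reduced steps solve unconstrained problems with $\widetilde{\mathcal O}(\epsilon^{-2})$ samples [6]. For a single constrained policy, the best bounds we know are $\widetilde{\mathcal O}(\epsilon^{-1})$ exact gradients [2] and, for constrained entropy maximization, $\widetilde{\mathcal O}(\epsilon^{-6})$ samples [3]. These methods allow several constraints and weaker constraint qualifications than ours. On an $\epsilon$-grid of thresholds, their bounds become $\widetilde{\mathcal O}(\epsilon^{-2})$ and $\widetilde{\mathcal O}(\epsilon^{-7})$. Even a sample-optimal solver would use order $\epsilon^{-3}$ samples in this way.

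**CMDP.** For cumulative rewards, last-iterate guarantees have been obtained by regularization or optimism [4, 7–10]. With one constraint, [11] bisects on the multiplier of an entropy-regularized problem, and [12] randomizes between two Lagrangian-optimal policies. We let the optimizer's own path do this interpolation, which keeps the output in the parameterized class. The principle that connectedness can replace convexity when the multiplier is scalar comes from minimax theory [13].

**Trade-off curves.** The count $\epsilon^{-1/2}$ and the adaptive subdivision behind it are classical for convex curves [14] and regularization paths [15]. In a convex problem, one fills the gaps between the computed solutions by averaging them. Averaging policy parameters has no such guarantee. In multi-objective RL, [16] traverses the front of a known tabular model, [17] steers scalarization weights to space the solutions evenly, and [18] archives intermediate policies heuristically.

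### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mathcal P_X$ for projection onto $X$, and $[x]_+=\max\{x,0\}$. The symbol $\widetilde{\mathcal O}$ hides logarithmic factors.

### 1.3 Organization

Section 2 states the problem, and Section 3 gives the algorithms and the reduction. Section 4 treats the exact and sample-based settings. Section 5 contains the lower bounds, and Section 6 concludes. Proofs are in the supplementary materials.

## 2 Problem Formulation

**Concave CMDP.** Consider a finite MDP with discount factor $\gamma\in[0,1)$ and initial distribution $\rho$. Policies $\pi_\theta$ are indexed by a compact convex set $\Theta\subset\mathbb R^K$. Their occupancy measures are
$$\lambda(\theta;s,a)=\sum_{k\ge0}\gamma^k\,\mathbb P(s_k=s,a_k=a\mid\pi_\theta,\ s_0\sim\rho).$$
For concave utilities $f$ and $g$, put $F(\theta)=f(\lambda(\theta))$ and $G(\theta)=g(\lambda(\theta))$. We assume that $F$ and $G$ are continuous. For each threshold $b$ in a set $B$, which may be an interval, we consider
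$$F^\star(b)=\max\{F(\theta):\theta\in\Theta,\ G(\theta)\ge b\}.\tag{2.1}$$
The error of $\theta$ is $\operatorname{err}_b(\theta)=\max\{F^\star(b)-F(\theta),\,b-G(\theta)\}$. We call $\theta$ an *$\epsilon$-solution for $b$* if $G(\theta)\ge b$ and $F(\theta)\ge F^\star(b)-\epsilon$. Thus an $\epsilon$-solution is exactly feasible.

### 2.1 Lagrangian Duality

Define the Lagrangian, the dual function and the Lagrangian gap by
$$L(\theta,\mu)=F(\theta)+\mu G(\theta),\qquad D(\mu)=\max_{\theta\in\Theta}L(\theta,\mu),\qquad E(\theta,\mu)=D(\mu)-L(\theta,\mu).$$
None of them depends on $b$. For $\mu\ge0$ we have $D(\mu)\ge F^\star(b)+\mu b$, and hence
$$F^\star(b)-F(\theta)\le E(\theta,\mu)+\mu\,(G(\theta)-b).\tag{2.2}$$

**Assumption 1 (Slater's condition).** We have $|F|,|G|\le M$ on $\Theta$ and $B\subset[-M,M]$. Some $\widetilde\theta\in\Theta$ and $\xi>0$ satisfy $G(\widetilde\theta)\ge b+\xi$ for all $b\in B$.

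Fix $C_0\ge5M/\xi$ and let $U=[0,C_0]$. Since $\xi\le2M$, we have $C_0\ge5/2$. The inequality $D(C_0)\ge L(\widetilde\theta,C_0)$ gives
$$G(\theta)\ge b+\frac{3M-E(\theta,C_0)}{C_0}\qquad\text{for all }\theta\in\Theta,\ b\in B.\tag{2.3}$$

## 3 Safe Policy Search Along Training Paths

For $b=0$, PDPG starts from $\mu_0=0$ and iterates
$$\theta_{t+1}=\mathcal P_\Theta\big(\theta_t+\eta_\theta\nabla_\theta L(\theta_t,\mu_t)\big),\qquad \mu_{t+1}=\mathcal P_U\big(\mu_t-\eta_\mu(G(\theta_t)-\delta)\big),\tag{3.1}$$
where $\delta\ge0$ is the optional pessimistic term of [1]. Its *path* is the union of the segments $[\theta_t,\theta_{t+1}]$. To return a point of the path, one stops early and shortens the last step.

### 3.1 Multiplier Sweep Algorithm

Our second method changes the multiplier only between runs of an unconstrained optimizer. Fix $\epsilon\in(0,M]$ and put $\zeta=\epsilon/C_0$.

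**Definition 3.1.** An *ascent routine* takes $(\theta,\mu)\in\Theta\times U$ and produces a run $\vartheta_0=\theta,\vartheta_1,\dots,\vartheta_N$ in $\Theta$. Each new point carries a label $\widehat G(\vartheta_i)\in[-M,M]$. For $1\le i\le N$, we require:

- **(I)** $|\widehat G(\vartheta_i)-G(\vartheta_i)|\le\zeta$ and $|G(\vartheta_i)-G(\vartheta_{i-1})|\le\zeta$;
- **(II)** $E(\vartheta_i,\mu)\le E(\vartheta_0,\mu)+\epsilon$;
- **(III)** $E(\vartheta_N,\mu)\le\epsilon$.

A warm start keeps the label it already has. A run from $\theta$ to $\theta'$ *crosses* $b$ if $\widehat G(\theta)<b+\zeta\le\widehat G(\theta')$.

> **Algorithm 1: Multiplier Sweep**
>
> 1. Run the routine with multiplier $0$ from any point, and let $\theta^\circ$ be the end point.
> 2. Assign $\theta^\circ$ to every $b\in B$ with $b+\zeta\le\widehat G(\theta^\circ)$.
> 3. Call $\mathrm{Sweep}(\theta^\circ,0,C_0)$.
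>
> **Procedure** $\mathrm{Sweep}(\theta,\mu,h)$
>
> 4. Run the routine from $\theta$ with multiplier $\mu+h$, and let $\theta'$ be the end point.
> 5. If the run crosses some $b\in B$ and $h\,(\widehat G(\theta')-\widehat G(\theta))>8\epsilon$, discard it. Set $\theta''=\mathrm{Sweep}(\theta,\mu,h/2)$ and return $\mathrm{Sweep}(\theta'',\mu+h/2,h/2)$.
> 6. Otherwise keep the run. To each $b\in B$ that it crosses, assign a point $\vartheta_i$ with $\widehat G(\vartheta_{i-1})<b+\zeta\le\widehat G(\vartheta_i)$. Return $\theta'$.

### 3.2 Exploiting the Continuity of the Path

By (2.2), a policy with a small Lagrangian gap nearly solves the problem whose threshold is its own constraint value. Passing the numerical test in line 5 certifies that the *start* of a run already has a small gap for the new multiplier. By (II), so does every point of the run. By (I), the run cannot jump over a threshold. One run therefore solves all the problems whose thresholds it crosses.

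**Theorem 3.2 (Reduction).** *Let Assumption 1 hold and put $A=MC_0/\epsilon$. With any ascent routine, Algorithm 1 assigns a $16\epsilon$-solution to every $b\in B$. The number of runs is at most*
$$J=2+8\min\big\{|B|\log_2A,\ \sqrt A\big\}.$$

The theorem uses no concavity, smoothness or uniqueness of maximizers. Structure is needed only to supply the routine.

## 4 Convergence Analysis

**Assumption 2 (Smoothness and hidden concavity).** The gradients of $F$ and $G$ are $\ell_\theta$-Lipschitz on $\Theta$. There is $R>0$ such that, for all $\theta,\theta'\in\Theta$ and $s\in[0,1]$, some $\theta^s\in\Theta$ satisfies $\|\theta^s-\theta\|\le sR$ and
$$F(\theta^s)\ge(1-s)F(\theta)+sF(\theta'),\qquad G(\theta^s)\ge(1-s)G(\theta)+sG(\theta').$$

The second part holds whenever $\lambda(\Theta)$ is convex and $\lambda$ has a Lipschitz inverse: take $\theta^s=\lambda^{-1}((1-s)\lambda(\theta)+s\lambda(\theta'))$. This covers directly parameterized policies when $\rho$ has full support [1, Appendix A], with or without a positive floor on the action probabilities. It also follows from the hidden convexity assumed in [2].

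The assumption of [1] differs in two ways: it interpolates only toward an optimal policy, and it takes $\Theta=\mathbb R^K$. We use a compact set and compare with the best policy in the class. Indeed, on $\mathbb R^K$ that assumption is incompatible with a class dense in all policies. A bounded move changes each action probability by a bounded factor, yet it must mix in a fixed fraction of the optimal occupancy measure. The probabilities of optimal actions are therefore bounded away from zero.

Below, $\ell=(1+C_0)\ell_\theta$.

### 4.1 Exact setting

We start with the basic step of [1, 5], together with a property of the segment it traverses.

**Lemma 4.1.** *Let Assumption 2 hold, let $\mu\in U$, and set $\theta^+=\mathcal P_\Theta(\theta+\nabla_\theta L(\theta,\mu)/\ell)$. Then:*

- **(I)** *$E(\vartheta,\mu)\le E(\theta,\mu)$ for all $\vartheta\in[\theta,\theta^+]$;*
- **(II)** *$E(\theta^+,\mu)\le(1-s)E(\theta,\mu)+\ell R^2s^2$ for all $s\in[0,1]$.*

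This is enough to answer our question for PDPG itself.

**Theorem 4.2 (PDPG passes through a good policy).** *Let Assumptions 1 and 2 hold with $B=\{0\}$. Put*
$$\epsilon_T=(4M+4M^2+\ell R^2)\,T^{-1/3},\qquad \beta=3C_0T^{-1/3},$$
*and suppose that $\epsilon_T+C_0\beta\le2M$. Run (3.1) with $\eta_\theta=1/\ell$, $\eta_\mu=T^{-2/3}$ and $\delta\in\{0,\beta\}$. Let $\widehat\theta$ be the first point of the path from $\theta_{\lceil T/2\rceil}$ to $\theta_T$ with $|G-\delta|\le\beta$, or $\theta_T$ if there is none. Then*
$$F^\star(0)-F(\widehat\theta)\le\epsilon_T+2C_0\beta,\qquad G(\widehat\theta)\ge\delta-\beta.$$

These are the step-sizes of [1]. Only a stopping rule has been added, and $\delta=\beta$ makes the output feasible. Algorithm 1 obtains much more from the same primal steps.

**Theorem 4.3 (Exact setting).** *Let Assumptions 1 and 2 hold. With projected gradient ascent as its routine, Algorithm 1 assigns a $16\epsilon$-solution to every $b\in B$ using at most $J\lceil4\ell R^2/\epsilon\rceil$ gradients of the Lagrangian. This is $\mathcal O(\epsilon^{-3/2})$ for any $B$.*

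In addition, $G$ is evaluated once per run and $\mathcal O(\log(1/\epsilon))$ times for each policy read off the stored path.

### 4.2 Sample-based setting

We add the regularity conditions of [1].

**Assumption 3.** The policy is $\pi_\theta(a|s)\propto\exp\psi(\theta;s,a)$, where $\psi$ is twice differentiable, with $\|\nabla_\theta\psi\|\le M_{\pi,1}$ and $\|\nabla^2_\theta\psi\|\le M_{\pi,2}$ on $\Theta$. For all vectors $\lambda,\lambda'$, we have $\|\nabla f(\lambda)\|\le M_\lambda$ and $\|\nabla f(\lambda)-\nabla f(\lambda')\|_\infty\le\ell_\lambda\|\lambda-\lambda'\|$. The same holds for $g$.

For a trajectory $\tau$ of length $H$ and a reward vector $r$, the usual estimators are
$$\widehat\lambda(\tau)=\sum_{k<H}\gamma^k\mathbf 1_{(s_k,a_k)},\qquad \widehat d(\tau,\theta,r)=\sum_{k<H}\gamma^kr(s_k,a_k)\sum_{j\le k}\nabla\log\pi_\theta(a_j|s_j).$$
Our routine is the primal part of the methods in [1, 6], with the momentum replaced by an initial batch as in [19].

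> **Algorithm 2: Variance-reduced ascent from $(\vartheta_0,\mu)$**
>
> 1. Let $\lambda_0$ be the mean of $\widehat\lambda$ over $n$ trajectories of $\pi_{\vartheta_0}$. Set $r_{-1}=r_0=\nabla(f+\mu g)(\lambda_0)$.
> 2. Let $d_0$ be the mean of $\widehat d(\cdot,\vartheta_0,r_0)$ over $n$ new trajectories.
> 3. For $i=1,\dots,N$:
>    - Let $\vartheta_i$ maximize $\langle d_{i-1},\vartheta\rangle$ over $\vartheta\in\Theta$ with $\|\vartheta-\vartheta_{i-1}\|\le R/n$.
>    - Draw $\tau_i$ from $\pi_{\vartheta_i}$ and set $w_i=\prod_{k<H}\pi_{\vartheta_{i-1}}(a_k|s_k)/\pi_{\vartheta_i}(a_k|s_k)$.
>    - Set $\lambda_i=\lambda_{i-1}+(1-w_i)\widehat\lambda(\tau_i)$ and $r_i=\nabla(f+\mu g)(\lambda_i)$.
>    - Set $d_i=d_{i-1}+\widehat d(\tau_i,\vartheta_i,r_{i-1})-w_i\widehat d(\tau_i,\vartheta_{i-1},r_{i-2})$.
>    - Label $\vartheta_i$ with $\widehat G(\vartheta_i)=\mathcal P_{[-M,M]}(g(\lambda_i))$.

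Away from the boundary of $\Theta$, the policy update is a normalized gradient step. The running occupancy estimate labels every point at no extra cost. This matters because evaluating $1/\epsilon$ policies separately would take order $\epsilon^{-3}$ samples.

**Lemma 4.4.** *Let Assumptions 1–3 hold and let $p\in(0,1)$. There are $n,N=\widetilde{\mathcal O}(\epsilon^{-2})$ and $H=\widetilde{\mathcal O}(1)$ such that, from any input, Algorithm 2 satisfies Definition 3.1 with probability at least $1-p$.*

**Theorem 4.5 (Sample-based setting).** *Let Assumptions 1–3 hold. With probability at least $1-p$, Algorithm 1 with this routine assigns a $16\epsilon$-solution to every $b\in B$ using*
$$\widetilde{\mathcal O}\big(\min\{|B|,\epsilon^{-1/2}\}\,\epsilon^{-2}\big)$$
*samples. The hidden factor is polynomial in $M,C_0,R,\ell_\theta,(1-\gamma)^{-1}$, the constants of Assumption 3, and $\log(1/(p\epsilon))$.*

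The bound has no further dependence on $K$ or on the numbers of states and actions.

## 5 Lower Bounds

We first show that Theorem 4.5 has the right dependence on both the accuracy and the number of thresholds.

**Theorem 5.1 (Samples).** *Let $2\le m\le\epsilon^{-1/2}/256$. There is a family of CMDPs with linear utilities, differing only in their transitions, and a set $B\subset[0,1/2]$ of $m$ thresholds, with the following properties.*

- **(I)** *Assumptions 1–3 hold with $M_{\pi,1}=\mathcal O(\log m)$, $M_{\pi,2}=\mathcal O(\log^2m)$, and all other constants absolute.*
- **(II)** *Suppose that on each member of the family, with probability at least $3/4$, an algorithm returns points $\theta_b\in\Theta$ with $\operatorname{err}_b(\theta_b)\le\epsilon$ for all $b\in B$. Then it uses $\Omega(m\epsilon^{-2})$ samples in expectation, even with a generative model.*

Our upper bound is polynomial in $M_{\pi,1}$ and $M_{\pi,2}$, so the two bounds agree up to logarithms.

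Next, the rate of PDPG cannot be improved by retuning its constant step-sizes, as long as the multiplier is the slower variable.

**Theorem 5.2 (The exponent $1/3$ is tight).** *There are absolute constants $c,T_0>0$ with the following property. For all $T\ge T_0$ and $0<\eta_\mu\le\eta_\theta\le1$, there are a one-constraint instance satisfying Assumptions 1–3 with absolute constants, and an initial point, such that (3.1) with $\delta=0$ has $\operatorname{err}_0\ge cT^{-1/3}$ on its entire path up to time $T$. Moreover,*
$$\max\Big\{\frac1T\sum_{t<T}\big[F^\star(0)-F(\theta_t)\big],\ -\frac1T\sum_{t<T}G(\theta_t)\Big\}\ge cT^{-1/3}.$$

A small dual step does not reach the optimal multiplier in time. A larger one sustains an oscillation that crosses the constraint boundary too quickly for the other coordinates of the policy to adjust.

Finally, consider two constraints $G_1,G_2\ge0$. The assumptions and (3.1) are read componentwise, and the error is the maximum of the optimality gap and the two violations.

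**Theorem 5.3 (Two constraints).** *Each statement below holds on an instance with linear utilities that satisfies Assumptions 1–3 with absolute constants, from a suitable initial point.*

- **(I)** *Given $0<\eta_\mu\le\eta_\theta\le1$, the entire infinite path of (3.1) with $\delta=0$ has error at least $2^{-15}$.*
- **(II)** *For every $\epsilon$, there is an ascent routine that visits only points of error at least $1/3$, however the multipliers are chosen and from whichever visited points it is restarted.*

Thus Theorems 3.2 and 4.2 are specific to one constraint. A path in the plane of constraint values can go around the origin.

## 6 Conclusion

With one constraint, training on the Lagrangian passes through feasible, nearly optimal policies. A suitably steered path contains one for every threshold, and its sample cost is optimal up to logarithms. With two constraints, neither the stopping rule nor the reduction survives.

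Three questions remain. We do not know whether $\epsilon^{-3/2}$ exact gradients are necessary. The instances of Theorem 5.1 satisfy Assumption 2 through concavity in $\theta$, so the narrower class with a convex occupancy image and a Lipschitz inverse might need fewer samples. Finally, our lower bounds for PDPG leave time-varying step-sizes open.

# Supplementary Materials

Appendices A, B and C contain the proofs for Sections 3, 4 and 5, respectively.

## A Supplementary Materials for Section 3

### A.1 Proof of Theorem 3.2

Say that $[\mu,\mu+h]$ is *split* if line 5 applies to it. Labels lie in $[-M,M]$, so splitting requires $h>4\epsilon/M$, and the recursion terminates. By (III) and induction, each call $\mathrm{Sweep}(\theta,\mu,h)$ has $E(\theta,\mu)\le\epsilon$ and returns a point with $E(\cdot,\mu+h)\le\epsilon$.

**Every threshold is served.** The kept runs join end to end, from $\theta^\circ$ to a point $\theta^\bullet$ with $E(\theta^\bullet,C_0)\le\epsilon\le M$. By (2.3), $G(\theta^\bullet)\ge b+2\zeta$, so $\widehat G(\theta^\bullet)\ge b+\zeta$ for every $b\in B$. Hence each threshold is either assigned in line 2 or crossed by a kept run.

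**Accuracy.** In line 2, $\theta^\circ$ is feasible by (I), and it is $\epsilon$-optimal by (2.2) with $\mu=0$.

Now let a kept run from $\theta$ to $\theta'$ cross $b\in B$. It was not discarded, so $h(G(\theta')-G(\theta))\le8\epsilon+2h\zeta\le10\epsilon$. Therefore
$$E(\theta,\mu+h)=E(\theta',\mu+h)+\big[L(\theta',\mu)-L(\theta,\mu)\big]+h\big(G(\theta')-G(\theta)\big)\le12\epsilon.$$
By (II), the assigned point has $E(\vartheta_i,\mu+h)\le13\epsilon$. By (I), it has $b\le G(\vartheta_i)\le b+3\zeta$. Inequality (2.2) bounds its optimality gap by $13\epsilon+3C_0\zeta=16\epsilon$.

**Number of runs.** Suppose that two labeled points satisfy $E(\theta,\mu)\le\epsilon$ and $E(\bar\theta,\bar\mu)\le\epsilon$, where $\mu,\bar\mu\in U$ and $\bar\mu-\mu\ge h>0$. Add the inequalities
$$L(\theta,\mu)\ge L(\bar\theta,\mu)-\epsilon,\qquad L(\bar\theta,\bar\mu)\ge L(\theta,\bar\mu)-\epsilon.$$
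This gives $(\bar\mu-\mu)(G(\bar\theta)-G(\theta))\ge-2\epsilon$. Since $\zeta\le\epsilon/h$,
$$\widehat G(\bar\theta)\ge\widehat G(\theta)-4\epsilon/h.\tag{A.1}$$

Fix $h=C_02^{-k}$ and divide the intervals $[ih,(i+1)h]$ into two classes by the parity of $i$. List the split intervals of one class from left to right. Let $(\theta_1,\theta_1'),\dots,(\theta_j,\theta_j')$ be the start and end points of their discarded runs. Intervals in one class are at least $h$ apart, so line 5 and (A.1) give
$$\widehat G(\theta_i')-\widehat G(\theta_i)>8\epsilon/h,\qquad \widehat G(\theta_l)\ge\widehat G(\theta_i')-4\epsilon/h\quad(i<l).\tag{A.2}$$
Summing along the list yields $2M\ge4j\epsilon/h$.

Moreover, no threshold is crossed by three of these runs. If it were, the second inequality in (A.2) would give, for the middle run,
$$\widehat G(\theta_i)\ge b+\zeta-4\epsilon/h,\qquad\widehat G(\theta_i')<b+\zeta+4\epsilon/h,$$
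contradicting the first. Hence $j\le2|B|$.

The number of splits at level $k$ is thus at most $\min\{4|B|,\,A2^{-k},\,2^k\}$, and it is zero unless $2^k<A/4$. The total is at most $4\min\{|B|\log_2A,\sqrt A\}$. There are two initial runs, and each split creates two more. ∎

## B Supplementary Materials for Section 4

### B.1 Proof of Lemma 4.1

Let
$$Q(\vartheta)=L(\theta,\mu)+\langle\nabla_\theta L(\theta,\mu),\vartheta-\theta\rangle-\tfrac\ell2\|\vartheta-\theta\|^2.$$
Smoothness gives $L(\vartheta,\mu)-\ell\|\vartheta-\theta\|^2\le Q(\vartheta)\le L(\vartheta,\mu)$. The point $\theta^+$ maximizes the concave function $Q$ on $\Theta$. Hence $Q\ge Q(\theta)=L(\theta,\mu)$ on $[\theta,\theta^+]$, which proves (I).

For (II), apply Assumption 2 with $\theta'$ a maximizer of $L(\cdot,\mu)$. Then
$$L(\theta^+,\mu)\ge Q(\theta^s)\ge(1-s)L(\theta,\mu)+sD(\mu)-\ell R^2s^2.\qquad∎$$

### B.2 Proof of Theorem 4.2

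Write $E_t=E(\theta_t,\mu_t)$. The condition on $T$ implies $T\ge8$ and $\delta\le M$. The function $E(\theta,\cdot)$ is $2M$-Lipschitz, and $|\mu_{t+1}-\mu_t|\le2M\eta_\mu$. Lemma 4.1(II) therefore gives
$$E_{t+1}\le(1-s)E_t+\ell R^2s^2+4M^2\eta_\mu.$$
Take $s=T^{-1/3}$. Since $E_0\le2M$ and $(1-s)^t\le1/(st)$, we get $E_t\le\epsilon_T$ for $t\ge T/2$. By Lemma 4.1(I), $E(\cdot,\mu_t)\le\epsilon_T$ on the whole segment $[\theta_t,\theta_{t+1}]$.

If the second half of the path meets $\{|G-\delta|\le\beta\}$, the claim follows from (2.2). Otherwise, by continuity, that half lies entirely in $\{G>\delta+\beta\}$ or entirely in $\{G<\delta-\beta\}$. Note that $\eta_\mu\beta\lfloor T/2\rfloor\ge C_0$.

In the first case $\mu_T=0$, so $\theta_T$ is feasible and $\epsilon_T$-optimal by (2.2). In the second case $\mu_T=C_0$. Then (2.3) gives $G(\theta_T)\ge(3M-\epsilon_T)/C_0\ge\delta$, a contradiction. ∎

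### B.3 Proof of Theorem 4.3

Fix $\mu$ and use $s=2/(i+2)$ at step $i=0,1,\dots$ in Lemma 4.1(II). By induction, the gap after $i\ge1$ steps is at most $4\ell R^2/(i+2)$. Hence $\lceil4\ell R^2/\epsilon\rceil$ steps give property (III) of Definition 3.1.

Since $G$ is Lipschitz on $\Theta$, we can subdivide each step into $\mathcal O(1/\epsilon)$ pieces over which $G$ changes by at most $\zeta$. With $\widehat G=G$, this gives (I), and Lemma 4.1(I) gives (II). Subdivision needs no gradients, and the index in line 6 can be found by binary search. Theorem 3.2 now applies. ∎

### B.4 Proof of Lemma 4.4

Here $C\ge1$ denotes a quantity, changing from line to line, that is polynomial in the problem constants listed in Theorem 4.5. Take
$$H=\Big\lceil\frac{\log n}{1-\gamma}\Big\rceil,\qquad N=\Big\lceil n\log\frac{4(1+C_0)M}{\epsilon}\Big\rceil,$$
with $n\ge2$ so large that $2M_{\pi,1}HR\le n$. Then $\gamma^H\le1/n$ and $N\ge n$.

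**Basic bounds.** Let $\lambda_H$ be the occupancy measure truncated at time $H$. Under $\pi_\theta$, the estimators $\widehat\lambda$ and $\widehat d(\cdot,\theta,r)$ have means $\lambda_H(\theta)$ and $\nabla\lambda_H(\theta)^\top r$. Assumption 3 gives $\|\nabla\log\pi_\theta\|\le2M_{\pi,1}$ and $\|\nabla^2\log\pi_\theta\|\le C$. Summing geometric series, we obtain:

- $\|\widehat\lambda\|\le C$ and $\|\widehat d(\tau,\theta,r)\|\le C\|r\|_\infty$;
- $\widehat d(\tau,\cdot,r)$ is $C\|r\|_\infty$-Lipschitz;
- $\|\nabla\lambda(\theta)^\top r\|\le C\|r\|_\infty$, so $\lambda(\cdot)$ is $C$-Lipschitz;
- $\|\lambda-\lambda_H\|\le C/n$ and $\|(\nabla\lambda-\nabla\lambda_H)^\top r\|\le CH\|r\|_\infty/n$.

Also $|\log w_i|\le2M_{\pi,1}HR/n\le1$. It follows, in this order, that each of
$$|1-w_i|,\qquad\|\lambda_i-\lambda_{i-1}\|,\qquad\|r_i-r_{i-1}\|_\infty,\qquad\|d_i-d_{i-1}\|$$
is at most $CH/n$.

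**Estimation errors.** Put
$$X_i=\lambda_i-\lambda_H(\vartheta_i),\qquad Y_i=d_i-\nabla\lambda_H(\vartheta_i)^\top r_{i-1}.$$
The quantities $\vartheta_i,r_{i-1},r_{i-2}$ are fixed before $\tau_i$ is drawn. Multiplication by $w_i$ changes the law of $\tau_i$ to that under $\pi_{\vartheta_{i-1}}$. Hence $X_i-X_{i-1}$ and $Y_i-Y_{i-1}$ are the conditionally centered versions of $\lambda_i-\lambda_{i-1}$ and $d_i-d_{i-1}$. Each of $X_i$ and $Y_i$ is therefore a sum of $n$ martingale differences of norm at most $C/n$, from its initial batch, followed by $i$ of norm at most $CH/n$.

A Hilbert-space martingale $S_i$ with $S_0=0$ and increments bounded by $c_i$ satisfies $\mathbb P(\sup_i\|S_i\|\ge x)\le2\exp(-x^2/(2\sum_ic_i^2))$ [20, Theorem 3.5]. So, with probability at least $1-p$,
$$\max_{i\le N}\max\{\|X_i\|,\|Y_i\|\}\le Ce,\qquad e:=\frac{H\sqrt{N\log(4/p)}}n\ge\frac Hn.$$
On this event, both $\lambda_i$ and $\lambda_{i-1}$ are within $Ce$ of $\lambda(\vartheta_i)$, where $\lambda_{-1}=\lambda_0$. Assumption 3 and the chain rule then give
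$$|\widehat G(\vartheta_i)-G(\vartheta_i)|\le Ce,\qquad\|d_i-\nabla_\theta L(\vartheta_i,\mu)\|\le Ce.$$
In addition, $|G(\vartheta_i)-G(\vartheta_{i-1})|\le C/n\le Ce$.

**Ascent.** Apply Assumption 2 at $\vartheta_{i-1}$ with $s=1/n$, toward a maximizer of $L(\cdot,\mu)$. The resulting point $\vartheta^s$ is admissible in the definition of $\vartheta_i$, so $\langle d_{i-1},\vartheta_i-\vartheta^s\rangle\ge0$. Expanding both values around $\vartheta_{i-1}$ gives
$$L(\vartheta_i,\mu)\ge L(\vartheta^s,\mu)-\frac{2R}n\,Ce-\frac{\ell R^2}{n^2}.$$
Thus $E(\vartheta_i,\mu)\le(1-1/n)E(\vartheta_{i-1},\mu)+Ce/n$, and so
$$E(\vartheta_i,\mu)\le(1-1/n)^iE(\vartheta_0,\mu)+Ce.$$
Since $E\le2(1+C_0)M$, the first term is at most $\epsilon/2$ at $i=N$. Some $n=\widetilde{\mathcal O}(\epsilon^{-2})$ makes $Ce\le\zeta\le\epsilon/2$. Properties (I)–(III) follow. ∎

### B.5 Proof of Theorem 4.5

Use Lemma 4.4 with failure probability $p/J$ and fresh samples in each run. With probability at least $1-p$, none of the first $\lfloor J\rfloor$ runs fails. The count of splits in Appendix A applies to any initial sequence of successful runs, so on this event no further run is requested. Theorem 3.2 gives the accuracy, and each run uses $(2n+N)H$ samples. ∎

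## C Supplementary Materials for Section 5

In each construction we specify positive action probabilities and take $\psi=\log\pi_\theta$.

### C.1 Proof of Theorem 5.1

**The functions.** Let $b_j=j/(2m)$ for $1\le j\le m$, let $b_0=1$, and set $B=\{b_1,\dots,b_m\}$. Let $\Theta$ consist of all $(x,y,q,z)$ such that $q=(q_0,\dots,q_m)$ is a probability vector and
$$x=\sum_jq_jb_j,\qquad y=\sum_jq_jb_j^2,\qquad|z|\le1.$$
This set is convex and has diameter at most $3$. Put $\kappa=2^{11}\epsilon$, so that $\kappa\le1/(32m^2)$, and let $\chi(t)=[t-\frac12]_+^3$. For unknown signs $\sigma_1,\dots,\sigma_m$, with $\sigma_0=0$, define
$$G=x,\qquad F=F_0+\kappa z\sum_j\sigma_j\chi(q_j),\qquad F_0=-y-2\kappa\,(z^2+\|q\|^2).$$
At most one $q_j$ exceeds $1/2$, and on $[0,1]$ we have $\chi'\le3/4$ and $\chi''\le3$. The Hessian of $F-F_0$ in $(q,z)$ therefore has norm at most $4\kappa$. So $F$ is concave, and Assumption 2 holds with $R=3$. A point with $q_0=1$ gives Assumption 1 with $\xi=1/2$.

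**The MDP.** Take $\gamma=1/2$, an initial state $o$, and absorbing states $s_+$ and $s_-$. Let $P_j(q)=m^{2q_j}/\sum_im^{2q_i}$. In every state, the policy chooses among actions $(j,\pm)$, $a^\pm$ and $c^\pm$ with probabilities
$$\pi(j,\pm)=\frac{P_j(q)\pm z\chi(q_j)}4,\qquad\pi(a^\pm)=\frac{1\pm x/2}8,\qquad\pi(c^\pm)=\frac{1\pm F_0/4}8.$$
If $q_j\ge1/2$, convexity gives $\sum_{i\ne j}m^{2q_i}\le2m$, so $P_j\ge1/3$, whereas $|z\chi(q_j)|\le1/8$. If $q_j<1/2$, then $\chi(q_j)=0$. Also $|F_0|\le2$. Hence all probabilities are positive. The first two derivatives of $\log P_j$ have norms $\mathcal O(\log m)$ and $\mathcal O(\log^2m)$, and by the bounds just given, so do those of $\log\pi$.

From $o$, action $(j,\pm)$ leads to $s_+$ with probability $\frac12\pm2\kappa\sigma_j$. The other actions do so with probability $\frac12$. The remaining probability goes to $s_-$. The functions $F$ and $G$ are then realized by
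$$f(\lambda)=4\big[\lambda(s_+,a^+)+\lambda(s_+,a^-)\big]-\tfrac12+16\big[\lambda(o,c^+)-\lambda(o,c^-)\big],$$
$$g(\lambda)=8\big[\lambda(o,a^+)-\lambda(o,a^-)\big].$$
This proves (I).

**Each threshold reveals a sign.** Fix $j\ge1$. Taking $q_j=1$ and $z=\sigma_j/32$ shows that
$$F^\star(b_j)\ge-b_j^2-2\kappa+\kappa/512=-b_j^2-2\kappa+4\epsilon.$$
Now take any point with $x\ge b_j-\epsilon$ and $\sigma_jz\le0$. Then
$$y=\sum_iq_i(b_i-b_j)^2+2b_jx-b_j^2\ge\frac{1-q_j}{4m^2}+b_j^2-\epsilon.$$
Also $\|q\|^2\ge1-2(1-q_j)$ and $z\sum_i\sigma_i\chi(q_i)\le1-q_j$. Consequently,
$$F\le-b_j^2-2\kappa+\epsilon+(1-q_j)\Big(5\kappa-\frac1{4m^2}\Big)\le F^\star(b_j)-3\epsilon.$$
Every point with $\operatorname{err}_{b_j}\le\epsilon$ therefore has $\operatorname{sign}z=\sigma_j$.

**Information.** We use the standard change of measure [21, Lemma 1]. Fix $\sigma$, and let $n_j$ be the expected number of transitions sampled from $o$ under the actions $(j,\pm)$. Flipping $\sigma_j$ changes only these transitions. The event that the output for $b_j$ has $\operatorname{sign}z=\sigma_j$ has probability at least $3/4$ before the flip and at most $1/4$ after it. Writing $\operatorname{kl}$ for Bernoulli relative entropy, the chain rule and data processing give
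$$n_j\operatorname{kl}\big(\tfrac12+2\kappa,\tfrac12-2\kappa\big)\ge\operatorname{kl}\big(\tfrac34,\tfrac14\big).$$
The divergence on the left is $\mathcal O(\kappa^2)$, so $n_j=\Omega(\epsilon^{-2})$. Summing over $j$ proves (II). ∎

### C.2 A self-sustained oscillation

Put $\alpha=10^{-8}$ and $\varphi(x)=[1-16x^2]_+^3$. Then
$$x\varphi'\le0,\qquad|\varphi'|\le24,\qquad|x\varphi'|\le6\varphi^{2/3}.$$
On $I=[\frac1{16},\frac18]$ we have $\varphi\ge27/64$ and $|x\varphi'|\ge1/5$. Let $V\ge0$ be the convex function with $V(0)=0$ and $V'(u)=\mathcal P_{[-\alpha,1]}(u)$.

Take $\Theta=[-1,1]\times[-4,4]$ and $u(x,y)=y-\varphi(x)\varsigma(y)$. Here $\varsigma$ is a fixed smooth function that equals $1$ on $[-1,1]$, vanishes at $\pm4$, and has $|\varsigma'|\le1/2$. Since $\partial_yu\ge1/2$ and $u(x,\pm4)=\pm4$, the map $(x,y)\mapsto(x,u)$ is a bi-Lipschitz bijection of $\Theta$.

Use one state, $\gamma=0$, and four actions with probabilities $(1\pm x/2)/4$ and $(1\pm u/8)/4$. Then $\lambda(\Theta)$ is convex, $\lambda$ has a Lipschitz inverse, and $x$ and $u$ are linear in $\lambda$. For $\omega\in[0,1]$, let
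$$F=-x-\omega V(u),\qquad G=x/64,\qquad(x_0,y_0)=(-1,0).\tag{C.1}$$
Assumptions 1–3 hold with absolute constants, $F^\star(0)=0$, and $C_0\ge320$.

For $0<\eta_\mu\le\eta_\theta\le1$, define
$$\nu_t=\eta_\theta\Big(\frac{\mu_t}{64}-1\Big),\qquad v=\frac{\sqrt{\eta_\theta\eta_\mu}}{64}\le\frac{\eta_\theta}{64},\qquad\varpi=\eta_\theta\omega.$$
The range allowed by the dual projection contains $[-\eta_\theta,\eta_\theta]$. While $\nu$ stays in this interval and $y$ stays in $[0,1]$, iteration (3.1) with $\delta=0$ reads
$$x_{t+1}=\mathcal P_{[-1,1]}(x_t+\nu_t+z_t),\qquad\nu_{t+1}=\nu_t-v^2x_t,\qquad y_{t+1}=y_t-\varpi V'(u_t),\tag{C.2}$$
where $u_t=y_t-\varphi(x_t)$ and $z_t=\varpi\varphi'(x_t)V'(u_t)$.

**Lemma C.1.** *Suppose that $0\le\varpi\le v/2$. Then $0\le y_t\le5\alpha$ and $|\nu_t|\le\eta_\theta$ for all $t$. After at most $64^2/\eta_\mu+1$ initial steps with $x=-1$, time divides into swings of at most $22/v$ steps. Each swing traverses $(-\frac14,\frac14)$ once, monotonically, and steps starting in this interval have length in $[v/2,4v]$. At least $1/(128v)$ iterates of each swing have $|x_t|\in I$.*

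*Proof.* Let $W_t=x_t^2+\nu_t^2/v^2$. If the projection in (C.2) is active, then $W_{t+1}\ge1$. Otherwise,
$$W_{t+1}=W_t+2x_tz_t+(\nu_t+z_t)^2+v^2x_t^2\ge W_t+2x_tz_t.\tag{C.3}$$
When $|x_t|\ge1/4$, we have $z_t=0$ and $y_{t+1}=(1-\varpi)y_t$. Such steps preserve the inequality $W\ge1$. At every step, $-\alpha\le V'(u_t)\le y_t$, so $0\le y_{t+1}\le y_t+\alpha\varpi$.

Call $\tau$ a *left turn* if
$$x_\tau\le-\tfrac14,\qquad0<\nu_\tau\le v^2,\qquad W_\tau\ge1,\qquad0\le y_\tau\le4\alpha.$$
Define right turns through the symmetry $(x,\nu)\mapsto(-x,-\nu)$ of (C.2). Initially $(x,y)$ rests at $(-1,0)$ while $\nu$ rises from $-\eta_\theta$ by $v^2$ per step. The first time at which $\nu>0$ is a left turn. It suffices to follow one swing, from a left turn $\tau$ to a right turn.

*Approach.* While $x_t\le-1/4$, the value $\nu_t$ rises by between $v^2/4$ and $v^2$ per step. In $k$ such steps, $x$ advances by at least $v^2k(k-1)/8$. The first time $t_1$ with $x_{t_1}>-1/4$ therefore satisfies $t_1-\tau\le\sqrt6/v+2\le2.5/v$. Hence $\nu_{t_1}\le3v$ and $x_{t_1}\le-1/4+3v$. Since $W_{t_1}\ge1$, we also have $\nu_{t_1}\ge v\sqrt{15/16}\ge0.96v$.

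*Passage.* As long as $|x_t|<1/4$ and $t-t_1<1/v$, we have
$$|\nu_t-\nu_{t_1}|\le v/4,\qquad y_t\le5\alpha,\qquad|z_t|\le120\alpha\varpi\le v/5.$$
Thus $x_{t+1}-x_t\in[v/2,4v]$. These increments in turn force $t-t_1<1/v$ for as long as $x_t<1/4$. By induction, the bounds hold throughout the passage. The first time $t_2$ with $x_{t_2}\ge1/4$ satisfies
$$t_2-t_1\le1/v+1\le2/v,\qquad\nu_{t_2}\in[v/2,4v],\qquad y_{t_2}\le4\alpha\Big(1+\frac{\varpi}{2v}\Big)\le5\alpha.$$
At least $\lfloor1/(64v)\rfloor\ge1/(128v)$ iterates of the passage lie in $I$.

During the passage,
$$x_tz_t=\varpi\,|x_t\varphi'(x_t)|\min\{\varphi(x_t)-y_t,\ \alpha\}.$$
This is nonnegative where $\varphi\ge6\alpha$, and it is at least $\varpi\alpha/5$ on $I$. Where $\varphi<6\alpha$, it is at least $-30\varpi\alpha(6\alpha)^{2/3}$. Hence
$$\sum_{t=t_1}^{t_2-1}x_tz_t\ge\frac{\varpi\alpha}v\Big(\frac1{640}-60(6\alpha)^{2/3}\Big)\ge0.$$
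No projection occurs in the passage, so (C.3) gives $W_{t_2}\ge1$.

*Braking.* While $\nu_t\ge0$, the value $x_t$ does not decrease, and $\nu_t$ falls by between $v^2/4$ and $v^2$ per step. The first time $\tau'$ with $\nu_{\tau'}<0$ thus satisfies $1/(2v)\le\tau'-t_2\le17/v$. Therefore $y_{\tau'}\le y_{t_2}\exp(-\varpi/(2v))\le4\alpha$, and $\tau'$ is a right turn.

Throughout the swing, $|\nu_t|\le4v<\eta_\theta$ and $y_t\in[0,5\alpha]$, which justifies the use of (C.2). ∎

### C.3 Proof of Theorem 5.2

**Case $\eta_\mu\le T^{-2/3}$.** Use one state, $\gamma=0$, and two actions with probabilities $(1\pm x/2)/2$, where $x\in[0,1]$. Let $F=-x$, $G=x-T^{-1/3}$ and $x_0=0$. The iterate stays at $0$ while $\mu_t\le1$. Since $\mu_t=t\eta_\mu T^{-1/3}\le1$ for $t\le T$, the violation equals $T^{-1/3}$ throughout.

**Case $\eta_\mu>T^{-2/3}$.** Use (C.1) with $\omega=T^{-1/3}/128$. Then $\varpi\le v/2$, so Lemma C.1 applies. At every point,
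$$\big(F^\star(0)-F\big)+64\,(-G)=\omega V(u)\ge0.\tag{C.4}$$
On the path we have $0\le y\le5\alpha$. Where $|x|\le1/8$, this gives $u\le-0.4$ and $V(u)\ge\alpha/3$, so the error is at least $\omega\alpha/195$. Where $x>1/8$, the optimality gap is at least $1/8$. Where $x<-1/8$, the violation is at least $1/512$. This proves the claim about the path.

The initial phase and each swing last $\mathcal O(T^{2/3})$ steps, because $v\ge\eta_\mu/64$. For large $T$, Lemma C.1 therefore shows that at least $T/6000$ of the first $T$ iterates have $|x_t|\in I$. Averaging (C.4) proves the second claim. ∎

### C.4 Proof of Theorem 5.3

In both parts, use one state, $\gamma=0$, and four actions with probabilities $(1\pm x_i/2)/4$ for $i=1,2$. The unique optimum will be the origin.

**(I)** Define $v$ as in Appendix C.2. Let $k=\lceil1/(32v)\rceil\le3/(64v)$ and $c_2=1+kv^2/\eta_\theta\le2$. On $\Theta=[-1,1]^2$, take
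$$F=-x_1-c_2x_2,\qquad G_i=x_i/64,$$
and start at $(-1,-1)$. The iteration separates into two copies of (C.2) with $\varpi=0$, in the variables $\nu_1=\eta_\theta(\mu_1/64-1)$ and $\nu_2=\eta_\theta(\mu_2/64-c_2)$.

The second copy starts with $\nu_2=-\eta_\theta-kv^2$ and reaches the initial state of the first after exactly $k$ steps. Interpolating linearly in time, we thus have $x_2(t)=-1$ for $t\le k$ and $x_2(t)=x_1(t-k)$ afterward.

Suppose that $|x_1(t-k)|\le1/128$. By Lemma C.1, during the next $k$ units of time $x_1$ moves monotonically at a speed in $[v/2,4v]$. It stays inside $(-\frac14,\frac14)$ because $4vk\le3/16$. It travels at least $vk/2\ge1/64$, so $|x_1(t)|\ge1/128$. Hence $\max_i|x_i|\ge1/128$ on the entire path.

A point of error $e$ has $x_i\ge-64e$ and $x_1+c_2x_2\le e$, so $\max_i|x_i|\le129e$. On the path, therefore, $e\ge2^{-15}$.

**(II)** Let $\Theta$ be the unit disc, let $F=-x_1-x_2$ and $G_i=x_i$, and start on the unit circle. Every Lagrangian is linear. If it is constant, the routine stays where it is. Otherwise, the routine follows a shortest arc of the circle to the maximizer, in sufficiently small steps and with exact labels. The Lagrangian increases along this arc, so Definition 3.1 holds. From interior points, which are never visited, let the routine follow the straight segment instead.

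Every visited point lies on the circle. A point of error $e$ has $x_i\ge-e$ and $x_1+x_2\le e$, so $|x_i|\le2e$. On the circle this gives $8e^2\ge1$, and thus $e\ge1/3$. ∎
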